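# Learning the Gate of a Contaminated Mixture of Multinomial Logistic Experts from Fewer Samples than Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contaminated mixture of experts (MoE) for classification uses a gate to combine a frozen pre-trained classifier with a trainable adapter. Its convergence theory fixes the number of classes $K$, although the adapter has one parameter vector per class and $K$ may exceed the sample size $n$. We ask how many samples the gate needs when $K$ is large, and answer this question for linear adapters. In the homogeneous regime, where the adapter adds a linear correction to the frozen logits, the minimax rate is exactly $\min\{1,n^{-1/2}+\sqrt K/n\}$. In the heterogeneous regime, where a linear adapter is paired with a frozen tanh, sigmoid, SiLU or GELU expert, the rate is $n^{-1/2+o(1)}$ uniformly in $K$, and the factor $n^{o(1)}$ cannot be replaced by a power of $\log n$. Heterogeneity can therefore remove the number of classes from the sample complexity. In both regimes, maximum likelihood over a sufficiently large compact parameter space is inconsistent when $n=o(K)$.

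## 1 Introduction

A mixture of experts [8] predicts by averaging several models with input-dependent weights. In a contaminated MoE, one expert is a frozen pre-trained model and the other is an adapter learned on a new task. The gate then describes how much of the new task the pre-trained model fails to explain, and on which inputs.

Parameter estimation in this model was first analyzed for regression [17, 18]. Yan, Le, Pham, Nguyen and Ho [19] treat classification and compare two designs. For experts with different functional forms, they report the rate $\widetilde{\mathcal O}(n^{-1/2})$ for the maximum likelihood estimator (MLE). For experts with the same form, their rates deteriorate as the adapter approaches the frozen expert. When the experts stay apart, their two rates have the same order.

Those bounds treat $K$ as a constant. In retrieval and language modeling, however, a fine-tuning set may contain most labels once or not at all. The adapter cannot be estimated in that situation, and it is not clear whether the gate can.

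**Contributions.** We determine how the minimax rate of the gate depends on $K$.

*1. Homogeneous-expert regime.* Theorems 1 and 2 show that accuracy $\epsilon$ requires $\Theta(\epsilon^{-2}+\sqrt K/\epsilon)$ samples. The optimal estimator uses pairs of observations with the same label. The lower bound holds although the experts stay apart.

*2. Heterogeneous-expert regime.* Theorem 3 shows that $\epsilon^{-2-o(1)}$ samples suffice for every $K$, even when no label is repeated. Theorem 4 shows that a loss larger than any power of $\log n$ is unavoidable. It also gives a pair of structurally different experts that still needs $\sqrt K$ samples.

*3. Maximum likelihood.* Theorem 5 shows that the MLE can fail to be consistent throughout the range $n=o(K)$, including where the estimators above are consistent.

**Table 1.** Estimation of the gate with $K$ classes.

| Regime | Minimax rate | Samples for small constant error |
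|---|---|---|
| Homogeneous (Thm. 1, 2) | $\min\{1,\ n^{-1/2}+\sqrt K/n\}$ | $\Theta(\sqrt K)$ |
| Heterogeneous (Thm. 3, 4) | $n^{-1/2+o(1)}$, uniformly in $K$ | $\Theta(1)$ |

**Notation.** We write $[K]=\{1,\dots,K\}$ and $(F\otimes F')(x,x')=F(x)F'(x')$. The Euclidean norm is $\|\cdot\|$, and $d_H,d_V$ are the Hellinger and total variation distances. Positive constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the fixed quantities in our assumptions. They never depend on $n$ or $K$.

## 2 Preliminaries

Section 2.1 specifies the model and reviews earlier work. Section 2.2 gives the tools common to both regimes.

### 2.1 Problem Setup

We observe i.i.d. pairs $(X_i,Y_i)\in\mathcal X\times[K]$, $i\le n$, where $\mathcal X=[-1,1]^d$, $d\ge2$ is fixed and $K\ge3$. The conditional law of the label is
$$
p_G(s|x)=(1-\pi_\theta(x))\,f_0(s|x)+\pi_\theta(x)\,f(s|x,\eta),\qquad \pi_\theta(x)=\frac1{1+e^{-\beta^\top x-\tau}},
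$$
$$
f_0(s|x)=\frac{e^{h_0(x,\eta_{0s})}}{\sum_je^{h_0(x,\eta_{0j})}},\qquad f(s|x,\eta)=\frac{e^{h_s(x,\eta_s)}}{\sum_je^{h_j(x,\eta_j)}}.
$$
The frozen expert $f_0$ is known. The unknown parameter is $G=(\theta,\eta)$, with gate $\theta=(\beta,\tau)$ and adapter rows $\eta_1,\dots,\eta_K\in\mathbb R^d$. We compare two adapters, each with $dK$ trainable parameters:
$$
\text{homogeneous: }\ h_s(x,\eta_s)=h_0(x,\eta_{0s})+\eta_s^\top x,\qquad\text{heterogeneous: }\ h_s(x,\eta_s)=\eta_s^\top x.
$$
The first family contains the frozen expert, and for linear $h_0$ it is the family of linear experts. We pair the second with a nonlinear $h_0$.

**Assumptions.**

*(i) Covariates.* $X$ has a density $\mu\ge\mu_0>0$ on $\mathcal X$. Our estimators use $\mu_0$ but not $\mu$. Our lower bounds hold even if $\mu$ is known.

*(ii) Parameter space.* For fixed $T,R>0$, the parameter lies in
$$
\Xi_K=\{(\theta,\eta):\theta\in[-T,T]^{d+1},\ \max_s\|\eta_s\|\le R\}.
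$$

*(iii) Frozen expert.* Each $h_0(\cdot,\eta_{0s})$ extends holomorphically to a fixed complex neighborhood of $\mathcal X$, where its modulus is at most a constant $B$.

All class probabilities are then of order $1/K$. On a smaller fixed neighborhood all logits have small imaginary parts, so $\pi_\theta$, $Kf_0(s|\cdot)$, $Kf(s|\cdot,\eta)$ and their reciprocals are holomorphic and bounded there. A function on $\mathcal X$ or $\mathcal X^2$ is called *$A$-regular* if it is holomorphic and bounded by $A$ on this neighborhood or its square.

For $\Xi'\subset\Xi_K$, the minimax risk of the gate is
$$
\mathcal R_n(\Xi')=\inf_{\bar\theta_n}\sup_{G\in\Xi'}\mathbb E_G\|\bar\theta_n-\theta\|.
$$

**Related work.** The closest paper is [19], from which we take the model and the comparison of the two regimes. We do not use its theorems. Other rates for multinomial logistic MoE [13, 15] also concern a fixed label set.

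Bing et al. [2, 3] study softmax mixtures over many categories, and [3] extracts moments by signed weighting of the categories, as we do in Section 3.2. In their model every category has a known feature vector, so the number of unknown parameters does not grow with the number of categories. Here each class brings an unknown vector, which makes the model an incidental parameter problem in the sense of Neyman and Scott [12].

Collision statistics and $\sqrt K$ thresholds come from distribution testing [5, 14]; see [1] for testing mixtures. Kong and Valiant [10] give another example of a low-dimensional quantity that can be estimated before the predictor can be learned. Our lower bounds use Poissonization and moment-matched priors, as in [16]. We know of no earlier rates for the gate of a contaminated MoE with growing $K$.

**Main challenges.**

*1. An unknown normalizer.* As $K$ grows, the adapter's softmax denominator becomes an infinite-dimensional nuisance parameter. We eliminate it with a differential identity that is stable in a weak norm.

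*2. No uniform linear independence.* The functions $e^{\eta^\top x}$, $\|\eta\|\le R$, have dense span. A large adapter can thus imitate any change of the gate to first order, with arbitrary accuracy. We bound the cost of this imitation by rational approximation.

### 2.2 Fundamental Statistical Properties

Since the density cannot be estimated when $n\ll K$, we estimate averages over classes. Put $r_s=p_G(s|\cdot)/f_0(s|\cdot)$ and, for $b\in\mathbb R^K$, define
$$
m_G=\frac1K\sum_sr_s,\qquad S_G=\frac1K\sum_sr_s\otimes r_s,\qquad m_G^b=\sum_sb_s\,p_G(s|\cdot).
$$
For a finite signed measure $\lambda$ on $\mathbb R^{d'}$, $d'\in\{d,2d\}$, with Fourier transform $\mathcal F\lambda$, we use the negative Sobolev norm
$$
\|\lambda\|_*^2=\int|\mathcal F\lambda(\xi)|^2(1+\|\xi\|^2)^{-d'}d\xi .
$$
Functions are identified with Lebesgue densities.

Fix a smooth cutoff $0\le\chi\le1$, supported in $\mathcal X$ and equal to $1$ on $\mathcal X_0=[-\frac12,\frac12]^d$, whose derivatives of order $j\ge1$ are bounded by $(Cj)^{2j}$. The usual construction from $e^{-1/t}$ has this property. On $\mathcal X^2$ we write $\chi$ for $\chi\otimes\chi$.

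**Proposition 1 (Norm comparison).** *If $F$ is $A$-regular and $\|\chi F\|_*\le\delta$ with $0<\delta\le A$, then $\|\chi F\|_\infty\lesssim\delta\log^{8d}(eA/\delta)$.*

To account for the unknown design we use kernel mean matching [7]. Let $\omega$ minimize $\|\sum_i\omega_i\delta_{X_i}-\chi\|_*$ over $[0,1/(\mu_0n)]^n$. With $V_i=1/(Kf_0(Y_i|X_i))$, set
$$
\widehat m=\sum_i\omega_iV_i\delta_{X_i},\qquad \widehat m^b=\sum_i\omega_ib_{Y_i}\delta_{X_i},\qquad \widehat S=K\sum_{i\ne j}\omega_i\omega_jV_iV_j\mathbf 1\{Y_i=Y_j\}\delta_{(X_i,X_j)}.
$$

**Proposition 2 (Moment estimation rates).** *Uniformly over $G\in\Xi_K$,*
$$
\mathbb E\|\widehat m-\chi m_G\|_*\lesssim\frac1{\sqrt n},\qquad \mathbb E\|\widehat m^b-\chi m_G^b\|_*\lesssim\frac{\|b\|}{\sqrt{Kn}},\qquad \mathbb E\|\widehat S-\chi S_G\|_*\lesssim\frac1{\sqrt n}+\frac{\sqrt K}n .
$$

For the lower bounds, take the gates $\theta=(0,0)$ and $\tilde\theta=(0,\epsilon)$. Draw the rows independently from laws $\nu_s$ in the first case and $\tilde\nu_s$ in the second, all supported in the ball of radius $R$. Suppose that $\bar Z(x)=\mathbb E\sum_se^{h_s(x,\eta_s)}$ is the same in both cases. Define
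$$
q_s(x)=K\Big[(1-\pi_\theta(x))f_0(s|x)+\pi_\theta(x)\,e^{h_s(x,\eta_s)}/\bar Z(x)\Big],
$$
and define $\tilde q_s$ in the same way with $\tilde\theta$.

**Proposition 3 (Indistinguishable priors).** *Suppose that both priors give $\Xi'$ probability at least $19/20$ and that, for every $s$,*
$$
\|\mathbb E_{\nu_s}q_s-\mathbb E_{\tilde\nu_s}\tilde q_s\|_\infty\le\gamma,\qquad \epsilon+d_V(\nu_s,\tilde\nu_s)\le\alpha .
$$
*There is a constant $c_0>0$ such that $\mathcal R_n(\Xi')\ge\epsilon/10$ whenever $\max\{n/K,\ n\gamma^2,\ n^2\alpha^2/K\}\le c_0$.*

These propositions are proved in Appendix B. We also have
$$
\mathcal R_n(\Xi')\gtrsim n^{-1/2}\tag{1}
$$
for each class $\Xi'$ considered below. Indeed, changing $\tau$ by $\epsilon$ at fixed $\eta$ changes the law of one observation by $O(\epsilon)$ in $d_H$, and Le Cam's two-point bound applies.

## 3 Convergence Analysis of Gate Estimation

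Sections 3.1 and 3.2 give an upper bound followed by a lower bound for each regime. Section 3.3 treats the MLE. The proofs are in Appendix A.

### 3.1 Homogeneous-expert regime

If all rows are equal, then $f=f_0$ and the gate is not identifiable. We keep the experts apart with the following condition.

**Definition 1 (Rank-two update).** Fix $0<\kappa\le R^2/4$. Let $\Xi_K(\kappa)$ be the set of $G\in\Xi_K$ for which the covariance matrix $K^{-1}\sum_s(\eta_s-\bar\eta)(\eta_s-\bar\eta)^\top$ has second largest eigenvalue at least $\kappa$. Here $\bar\eta=K^{-1}\sum_s\eta_s$.

**Example.** Rows at the vertices of a regular $K$-gon of radius $R$ satisfy the condition for every $K\ge3$. In particular, low-rank updates as in [6] are allowed.

Let $\widehat G_n=(\widehat\theta_n,\widehat\eta_n)$ minimize $\|\widehat m-\chi m_G\|_*+\|\widehat S-\chi S_G\|_*$ over $\Xi_K(\kappa)$. The corresponding discrepancy is
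$$
D_1(G,\tilde G)=\|\chi(m_G-m_{\tilde G})\|_*+\|\chi(S_G-S_{\tilde G})\|_* .
$$

**Theorem 1.** *In the homogeneous regime, $\|\theta-\tilde\theta\|\lesssim D_1(G,\tilde G)$ for all $G,\tilde G\in\Xi_K(\kappa)$. Consequently, for all $n$ and $K$,*
$$
\sup_{G\in\Xi_K(\kappa)}\mathbb E_G\|\widehat\theta_n-\theta\|\lesssim\min\Big\{1,\ \frac1{\sqrt n}+\frac{\sqrt K}n\Big\}.
$$

The gate is therefore consistently estimable when $\sqrt K\ll n\ll K$, although almost every class is unobserved. One observation per class on average already gives the parametric rate, with no logarithmic factor. The next result shows that the bound is sharp.

**Theorem 2.** *In the homogeneous regime, for every frozen expert satisfying (iii) and all $n$ and $K$,*
$$
\mathcal R_n(\Xi_K(\kappa))\gtrsim\min\Big\{1,\ \frac1{\sqrt n}+\frac{\sqrt K}n\Big\}.
$$

This obstruction differs from the merging of experts studied in [19]. With i.i.d. rows, the adapter is far from the frozen expert, but its unnormalized class weights are proportional to the frozen ones on average. Labels that occur only once then reveal almost nothing about the gate.

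### 3.2 Heterogeneous-expert regime

Now let $h_0(x,\eta_{0s})=\sigma(a_s^\top x)$, where $a_s=\eta_{0s}$ and $\|a_s\|\le R_0$. We consider the activations
$$
\tanh t,\qquad \mathrm{sigmoid}(t)=\frac1{1+e^{-t}},\qquad \mathrm{SiLU}(t)=\frac t{1+e^{-t}},\qquad \mathrm{GELU}(t)=t\Phi(t),\tag{2}
$$
where $\Phi$ is the standard normal distribution function. All four satisfy (iii). A frozen tanh expert with a linear adapter is one of the configurations simulated in [19].

**Definition 2 (Spread rows).** For fixed $\kappa>0$, the frozen rows are *$\kappa$-spread* if
$$
K^{-2}\sum_{s,t}\|a_sa_s^\top-a_ta_t^\top\|_{\rm op}\ge\kappa.
$$

**Examples.** The condition says that the rows do not concentrate near a single pair $\pm a$. It holds, for instance, when they are divided evenly between two orthogonal unit vectors. It cannot simply be dropped. Since $\mathrm{GELU}(t)-\mathrm{GELU}(-t)=t$, a GELU expert with rows $\pm a$ equals the linear expert with rows $\pm a/2$.

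The proof constructs two vectors $b^1,b^2\in\mathbb R^K$ from $n$ and the frozen rows. Let $\widehat G_n$ minimize $\sum_{l=1}^2\|\widehat m^{b^l}-\chi m_G^{b^l}\|_*$ over $\Xi_K$, and put
$$
D_2(G,\tilde G)=\sum_{l=1}^2\|\chi(m_G^{b^l}-m_{\tilde G}^{b^l})\|_*,\qquad \Gamma_n=\exp\Big(C\,\frac{\log n\cdot\log\log\log n}{\log\log n}\Big)=n^{o(1)} .
$$

**Theorem 3.** *In the heterogeneous regime, let $\sigma$ be one of the activations (2) and let the frozen rows be $\kappa$-spread. There are constants $C,n_0$ such that, for all $n\ge n_0$, all $K$ and all $G,\tilde G\in\Xi_K$,*
$$
\|\theta-\tilde\theta\|\le\Gamma_n\big(D_2(G,\tilde G)+n^{-1/2}\big),\qquad\text{and}\qquad \sup_{G\in\Xi_K}\mathbb E_G\|\widehat\theta_n-\theta\|\le\Gamma_n\,n^{-1/2}.
$$

No separation condition is imposed on the adapter. For the same frozen expert and $n=K^a$ with $0<a<1$, the minimax risk is $K^{-a/2+o(1)}$ in the heterogeneous model. In the homogeneous model it is of order $\min\{1,K^{1/2-a}\}$, which is polynomially larger.

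**Theorem 4.** *Consider the heterogeneous regime.*

*(a) Let $\sigma$ be one of the activations (2) and put $\Lambda=\min\{n,K/n\}$. If $\Lambda$ exceeds a sufficiently large constant, then for any frozen rows*
$$
\mathcal R_n(\Xi_K)\ge n^{-1/2}\exp\Big(c\,\frac{\log\Lambda}{\log\log\Lambda}\Big).
$$

*(b) For the softplus activation $\sigma(t)=\log(1+e^t)$, $R\ge R_0$ and any frozen rows,*
$$
\mathcal R_n(\Xi_K)\gtrsim\min\{1,\ n^{-1/2}+\sqrt K/n\}.
$$

For $K\ge n^2$, part (a) matches Theorem 3 up to the factor $\log\log\log n$ in the exponent of $\Gamma_n$. In particular, no estimator attains $\widetilde{\mathcal O}(n^{-1/2})$ uniformly in $K$. Part (b) shows that a difference in functional form is not by itself enough to remove the dependence on $K$.

### 3.3 Maximum likelihood estimation

Let $(\beta_n^{\rm ML},\tau_n^{\rm ML},\eta_n^{\rm ML})$ be any maximizer of $\sum_i\log p_G(Y_i|X_i)$ over $\Xi_K$.

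**Theorem 5.** *There is $R_*=R_*(d,T,B,\mu)$ such that the following holds in both regimes for each fixed $R\ge R_*$. If $n\to\infty$ and $n/K\to0$, then $\tau_n^{\rm ML}\to T$ in probability under every sequence of true parameters in $\Xi_K$.*

The adapter memorizes the labels that occur once, and the likelihood gives it the largest intercept allowed, whatever the true gate is.

## 4 Conclusion

With many classes, the two regimes differ even when the experts are well separated. A linear correction to the frozen logits requires about $\sqrt K$ samples before its gate can be estimated. A linear adapter paired with one of the activations (2) requires a number of samples that does not depend on $K$. Maximum likelihood can miss both guarantees.

Our analysis assumes a well-specified model, fixed input dimension and bounded logits, and we make no claim about the cost of computing the estimators. Adapters with nonlinear trainable parts, such as the tanh–tanh pair of [19], remain open. So do heavy-tailed class frequencies and the triple logarithm separating Theorems 3 and 4.

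## Appendix A. Proof of Main Results

Throughout, $\pi=\pi_\theta$ and $\rho=1-\pi$. A tilde marks quantities attached to $\tilde G$, and $\varpi=\tilde\pi-\pi$. We write $M(x)=K^{-1}\sum_se^{\eta_s^\top x}$.

### A.1 Homogeneous-expert regime

#### A.1.1 Proof of Theorem 1

For $v\in\mathbb R^d$, let $\partial_v$ and $\partial'_v$ be the directional derivatives in $x$ and $x'$, and put $\mathcal L_v=\partial'_v(\partial'_v-\partial_v)$. The operator $\nabla_x\mathcal L_v$ annihilates every function of $x$ alone, of $x'$ alone, or of $x+x'$ alone.

**Lemma 1.** *Let $\psi,\tilde\psi$ be smooth on $\mathcal X$ and vanish at $0$ together with their gradients. Suppose that $\Sigma=\nabla^2\psi(0)$ is positive semidefinite of rank at least two. Put $\Psi(x,x')=\psi(x+x')-\psi(x)-\psi(x')$ on $\mathcal X_0^2$, and define $\tilde\Psi$ likewise.*

*(i) If $t>0$ is smooth and $(t\otimes t)(e^\Psi-1)=e^{\tilde\Psi}-1$, then $t\equiv1$ on $\mathcal X_0$.*

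*(ii) If $g$ is smooth and $F=(g(x)+g(x'))e^{-\Psi}$ satisfies $\nabla_x\mathcal L_vF=0$ for all $v$, then $g\equiv0$ on $\mathcal X_0$.*

*Proof.* Subscripts $v$ denote directional derivatives. By the rank condition, for each $x$ there is a direction $v$ with
$$
\psi_v(x)=0,\qquad v^\top\Sigma v>0.\tag{3}
$$
Also, $\nabla\psi$ is not identically zero on $\mathcal X_0$.

(i) Let $t_0=t(0)$. Applying $\partial_v'$ at $x'=0$ gives $\tilde\psi_v=t_0t\psi_v$, and hence $\nabla^2\tilde\psi(0)=t_0^2\Sigma$. Applying $\mathcal L_v$ at $x'=0$ then gives
$$
-t_0t\,v^\top\Sigma v+\psi_v\big[2t\,t_v(0)+t_0t\psi_v-t_0t_v\big]=t_0^2t^2\psi_v^2-t_0^2\,v^\top\Sigma v .
$$
The choice (3) yields $t(x)=t_0$ for every $x$. The identity now reads $t_0^2\psi_v^2=t_0^4\psi_v^2$ for all $v$, so $t_0=1$.

(ii) Let $g_0=g(0)$. Direct differentiation gives
$$
\mathcal L_vF(x,0)=g_{vv}(0)+(g+g_0)\,v^\top\Sigma v+\psi_v\big[(g+g_0)\psi_v+g_v-2g_v(0)\big].
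$$
This is constant in $x$ by hypothesis. Subtracting its value at $0$ and using (3) gives $g\equiv g_0$. What remains is $2g_0\psi_v^2\equiv0$ for all $v$, so $g_0=0$. ∎

*Proof of Theorem 1.* **Step 1: structure of the moments.** In this regime
$$
r_s(x)=\rho(x)+w(x)e^{\eta_s^\top x},\qquad w(x)=\pi(x)\Big/\sum_jf_0(j|x)e^{\eta_j^\top x}.
$$
Put $u=wM$ and $\psi(x)=\log M(x)-\bar\eta^\top x$. Both are $C$-regular, $u\ge c$ on $\mathcal X$, and $\nabla^2\psi(0)$ is the covariance matrix in Definition 1. Dropping the subscript $G$, we have
$$
m=\rho+u,\qquad S-m\otimes m=(u\otimes u)(e^\Psi-1).\tag{4}
$$

Suppose that the asserted inequality holds with no uniform constant. Then there is a sequence of values of $K$, frozen experts and pairs $G,\tilde G$ along which
$$
\epsilon=\|\theta-\tilde\theta\|>0,\qquad \delta=D_1(G,\tilde G),\qquad \delta/\epsilon\to0.
$$
We suppress the sequence index. By Montel's theorem we may assume that $u,\tilde u,\psi,\tilde\psi$ converge on $\mathcal X$ with all their derivatives. We may also assume that $\theta$, $\tilde\theta$ and $(\tilde\theta-\theta)/\epsilon$ converge, the last to a unit vector $\vartheta$. The limits of $\psi$ and $\tilde\psi$ satisfy the hypotheses of Lemma 1.

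**Step 2: the gates have the same limit.** Since $\delta\to0$, the limits satisfy $m=\tilde m$ on $\mathcal X_0$ and $S=\tilde S$ on $\mathcal X_0^2$. By (4), Lemma 1(i) applies with $t=u/\tilde u$. Thus $u=\tilde u$ in the limit, and then $\rho=\tilde\rho$. It follows that $\epsilon\to0$.

**Step 3: linearization.** Define
$$
Q=S-m\otimes m+u\otimes u=(u\otimes u)e^\Psi.
$$
Then $Q\ge c$ on $\mathcal X_0^2$, and $\nabla_x\mathcal L_v\log Q=0$. The same holds for $\tilde Q$. Using $u=m-\rho$, we obtain
$$
\tilde Q-Q=\varpi\otimes u+u\otimes\varpi+\varpi\otimes\varpi+E,
$$
$$
E=\tilde S-S-(\tilde m-m)\otimes\tilde\rho-\tilde\rho\otimes(\tilde m-m).
$$
The function $E$ is $C$-regular, and $\|\chi E\|_*\lesssim\delta$ by (8) in Appendix B. Proposition 1 gives $|E|\lesssim\delta^{2/3}$ on $\mathcal X_0^2$. Therefore, uniformly on $\mathcal X_0^2$,
$$
\log\tilde Q-\log Q=\Big(\frac{\varpi(x)}{u(x)}+\frac{\varpi(x')}{u(x')}\Big)e^{-\Psi}+\frac EQ+O(\epsilon^2+\delta^{4/3}).
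$$
For a fixed smooth $\phi$ supported in the interior of $\mathcal X_0^2$, Sobolev duality gives
$$
\Big|\int\phi E/Q\Big|\lesssim\|\phi/Q\|_{H^{2d}}\|\chi E\|_*=O(\delta).
$$
Hence $(\log\tilde Q-\log Q)/\epsilon$ converges in the sense of distributions to $(g(x)+g(x'))e^{-\Psi}$, where, in terms of the limit functions,
$$
g(x)=\pi(x)\rho(x)\,\vartheta^\top(x,1)/u(x).
$$
Each operator $\nabla_x\mathcal L_v$ annihilates this limit. Lemma 1(ii) gives $g\equiv0$, which contradicts $\|\vartheta\|=1$.

**Step 4: the risk.** By the definition of $\widehat G_n$,
$$
D_1(\widehat G_n,G)\le2\|\widehat m-\chi m_G\|_*+2\|\widehat S-\chi S_G\|_*.
$$
Proposition 2 and the boundedness of $\theta$ complete the proof. ∎

#### A.1.2 Proof of Theorem 2

Let $c_1\le c_0$ be a small constant. By (1), it suffices to prove the bound $c\min\{1,\sqrt K/n\}$ for $n\le c_1K$.

Let all $\nu_s$ and $\tilde\nu_s$ be uniform on $\{\pm Re_1,\pm Re_2\}$. The covariance of this law has two eigenvalues equal to $R^2/2$. Since $K\ge1/c_1$ is large, the rows satisfy Definition 1 with probability at least $19/20$.

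The factor $\mathbb Ee^{\eta_s^\top x}$ does not depend on $s$, so $\mathbb Eq_s=\mathbb E\tilde q_s=Kf_0(s|\cdot)$. Proposition 3 applies with $\gamma=0$ and $\alpha=\epsilon=c\min\{1,\sqrt K/n\}$. ∎

### A.2 Heterogeneous-expert regime

We use Bernstein's theorem in the following form. If a function is holomorphic and bounded on a fixed complex neighborhood of a cube, then its tensor Chebyshev coefficients decay geometrically in the total degree. Truncation at total degree $k$ is thus a linear operation with uniform error $O(e^{-ck})$ on the cube.

#### A.2.1 Proof of Theorem 3

The main ingredient is a lower bound for rational approximation. Its proof begins by differentiating away the transcendental function, a device that goes back to Kolchin [9]. Let $\|\cdot\|_I$ be the supremum norm on $I=[-1,1]$.

**Lemma 2.** *Let $\sigma$ be one of the activations (2), and let $g(z)=\sigma(\alpha_1z)-\sigma(\alpha_2z)$ for real numbers with $|\alpha_l|\le C$ and $|\alpha_1^2-\alpha_2^2|\ge c$. There are constants $C_\star,k_0$ such that, for $k\ge k_0$ and all polynomials $P_1,P_2$ of degree at most $k$,*
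$$
\|P_2\|_I\le(\log k)^{C_\star k}\,\|P_1-e^gP_2\|_I .
$$

*Proof.* Write $\sigma'=\mathsf N/\mathsf D$, where for the four activations in order $(\mathsf N,\mathsf D)$ is
$$
(1,\cosh^2z),\qquad\big(\tfrac14,\cosh^2\tfrac z2\big),\qquad\big(\tfrac14(1+z+e^z),\cosh^2\tfrac z2\big),\qquad(\sigma',1).
$$
These functions are entire and bounded by $Ce^{C|z|^2}$. Put $\Delta(z)=\mathsf D(\alpha_1z)\mathsf D(\alpha_2z)$ and $J=\lceil\log k\rceil$.

**Step 1: places where $g'$ is large.** We claim that there are $J$ segments of the imaginary axis, each of length $k^{-3}$ and at mutual distance at least $c$, on which
$$
|z|\le C\log k,\qquad|g'(z)|\ge ck^6,\qquad|\Delta(z)|\ge k^{-C}.\tag{5}
$$
The claim is symmetric in $\alpha_1,\alpha_2$, so assume $|\alpha_1|\ge|\alpha_2|+c$.

For GELU,
$$
\sigma'(iy)=\frac12+\frac i{\sqrt{2\pi}}\Big(ye^{y^2/2}+\int_0^ye^{t^2/2}dt\Big).
$$
Hence $|g'(iy)|\ge e^{cy^2}$ for large $y$, and the segments starting at $i(J+j)$, $j\le J$, satisfy (5).

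For the other activations, the zeros of $\mathsf D(\alpha_1z)$ are double and form an arithmetic progression on the imaginary axis, with step between $c$ and $C$. The zeros of $\mathsf D(\alpha_2z)$, if any, form a progression whose step is larger by at least $c$. Of two consecutive zeros of the first function, one is therefore at distance at least $c$ from all zeros of the second.

Choose $J$ such zeros of modulus at most $CJ$. For each, take the segment of points above it at distance between $k^{-3}$ and $2k^{-3}$. There $|\mathsf D(\alpha_1z)|\asymp k^{-6}$ and $|\mathsf N(\alpha_1z)|\ge c$.

On these segments we also have $|\mathsf D(\alpha_2z)|\ge c/\log^2k$. If $|\alpha_2|\le c/\log k$, this holds because $\alpha_2z$ is small. Otherwise it follows from the distance to the zeros. Thus $|\sigma'(\alpha_2z)|\lesssim\log^3k$, and (5) follows.

**Step 2: an entire function that is small.** Put $L=k\log\log k$. Suppose that the conclusion fails for some $C_\star\ge1$. After scaling, $\|P_2\|_I=1$ and $F=P_1-e^gP_2$ satisfies $\|F\|_I\le e^{-C_\star L}$. The constants below do not depend on $C_\star$.

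We have $\|P_1\|_I\le C$, and $P=P_1P_2$ satisfies $|P(x_*)|\ge c$ at some $x_*\in I$. Markov's polynomial inequality gives $\|P_l'\|_I\lesssim k^2$ and $\|F''\|_I\lesssim k^4$. Landau's inequality then gives
$$
\|F'\|_I\lesssim\|F\|_I+(\|F\|_I\|F''\|_I)^{1/2}\lesssim k^2e^{-C_\star L/2}.
$$
Consider the entire function
$$
W=\Delta\,(P_1'P_2-P_1P_2'-g'P_1P_2).
$$
On $I$ it equals $\Delta\,(F'P_2-FP_2'-g'FP_2)$, so $\|W\|_I\lesssim k^2e^{-C_\star L/2}$.

Let $\mathcal E_r$ be the image of the circle $|w|=r$ under $w\mapsto(w+1/w)/2$. On $\mathcal E_r$, a polynomial of degree at most $k$ is bounded by $r^k$ times its norm on $I$. Hence $\log|W|\le Ck\log k$ on $\mathcal E_{\sqrt k}$.

Apply Hadamard's three-circles theorem to $W((w+1/w)/2)$ with radii $1$, $C\log k$ and $\sqrt k$. The outer circle has weight $O(\log\log k/\log k)$, which is at most $1/2$ for large $k$. With the maximum principle, this gives
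$$
\log|W|\le-C_\star L/4+CL\quad\text{on all the segments.}\tag{6}
$$

**Step 3: a point where it is not small.** The polynomial $P$ has at most $2k$ zeros. For a small constant $c'$, the $c'$-neighborhoods of the segments are disjoint, so one of them contains at most $2k/J$ zeros. Discs of radius $k^{-4}/5$ around all the zeros cannot cover the corresponding segment. Choose a point $z_*$ on it outside these discs. At $z_*$,
$$
|P_1'/P_1|+|P_2'/P_2|\le10k^5\le|g'|/2,
$$
so $|W(z_*)|\ge k^{-C}|P(z_*)|$ by (5).

For each zero $\zeta$ of $P$,
$$
\frac{|z_*-\zeta|}{|x_*-\zeta|}\ge\frac{|z_*-\zeta|}{|z_*-\zeta|+C\log k}.
$$
The right side is at least $k^{-5}$ for zeros in the chosen neighborhood, and at least $c/\log k$ for the others. Multiplying over the zeros gives
$$
\log|P(z_*)|\ge-C-\frac{10k\log k}J-2k\log(C\log k)\ge-CL .
$$
Thus $\log|W(z_*)|\ge-CL$, which contradicts (6) when $C_\star$ is large. ∎

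*Proof of Theorem 3.* **Step 1: weights that reproduce two classes.** Let $\mathcal V\subset\mathbb R^K$ consist of the vectors $(P(a_s))_{s\le K}$, where $P$ is a polynomial of total degree at most $\lceil C\log n\rceil$. Then $\dim\mathcal V\lesssim\log^dn$.

The orthogonal projector $\mathsf P$ onto $\mathcal V$ has trace $\dim\mathcal V$. With $\kappa'=\kappa/(8R_0^2)$, all but at most $\kappa'K$ indices $t$ therefore satisfy $\mathsf P_{tt}\le\dim\mathcal V/(\kappa'K)$. Pairs containing an exceptional index contribute at most $\kappa/2$ to the average in Definition 2. Hence there are non-exceptional indices $t_1,t_2$ with
$$
\|a_{t_1}a_{t_1}^\top-a_{t_2}a_{t_2}^\top\|_{\rm op}\ge\kappa/2 .
$$
Define $b^l_s=K\mathsf P_{t_ls}$. Then
$$
\|b^l\|^2/K=K\mathsf P_{t_lt_l}\lesssim\log^dn,\qquad K^{-1}\sum_sb_s^lP(a_s)=P(a_{t_l})
$$
for every polynomial $P$ of the allowed degree.

Apply Bernstein's theorem to $a\mapsto e^{\sigma(a^\top x)}$ on $[-R_0,R_0]^d$. If the constant in the degree is large enough, then uniformly on $\mathcal X$,
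$$
K^{-1}\sum_sb_s^le^{\sigma(a_s^\top x)}=\phi_l(x)+O(1/n),\qquad\phi_l(x):=e^{\sigma(a_{t_l}^\top x)}.
$$

**Step 2: clearing denominators.** Put $Z_0=K^{-1}\sum_se^{\sigma(a_s^\top x)}$ and $M_l=K^{-1}\sum_sb_s^le^{\eta_s^\top x}$. Step 1 gives
$$
m_G^{b^l}=\rho\,\phi_l/Z_0+\pi M_l/M+O(1/n).
$$
Let $\delta=D_2(G,\tilde G)+n^{-1/2}$. We may assume $\delta\le1$. By Proposition 1, $|m_G^{b^l}-m_{\tilde G}^{b^l}|\le\delta\log^Cn$ on $\mathcal X_0$. Multiplying the difference by $M\tilde M/(\pi\tilde\pi)$ gives
$$
H_l=U\phi_l+O(\delta\log^Cn)\quad\text{on }\mathcal X_0,\tag{7}
$$
where
$$
H_l=\frac{\tilde M_lM}{\pi}-\frac{M_l\tilde M}{\tilde\pi},\qquad U=\frac{M\tilde M}{\pi\tilde\pi Z_0}\,\varpi .
$$
Here $|U|\asymp|\varpi|$. Since $1/\pi=1+e^{-\beta^\top x-\tau}$, the functions $H_l$ are entire, with $|H_l(x)|\le e^{C\|x\|}\log^Cn$ on $\mathbb C^d$.

**Step 3: restriction to lines.** By the choice of $t_1,t_2$, there is a ball of radius $c$ in $\mathcal X_0$ such that, for each $v$ in it, $\alpha_l=a_{t_l}^\top v$ satisfy $|\alpha_1^2-\alpha_2^2|\ge c$. Fix such a $v$.

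Let $P_l$ be the Taylor polynomial of $z\mapsto H_l(zv)$ of degree $k=\lceil2\log n/\log\log n\rceil$. By Cauchy's estimates, its error on $I$ is at most $(C/k)^k\log^Cn\le1/n$ for large $n$. Since $\phi_1(zv)/\phi_2(zv)=e^{g(z)}$, equation (7) gives
$$
\|P_1-e^gP_2\|_I\le\delta\log^Cn.
$$
Lemma 2 and a second use of (7) yield
$$
|\varpi(v)|\le(\log k)^{C_\star k}\,\delta\log^Cn .
$$
The logit function is Lipschitz on the range of the gates. Up to a constant, the same bound therefore holds for the affine function $(\tilde\beta-\beta)^\top v+\tilde\tau-\tau$ on a ball of fixed radius, and hence for its coefficients. Since
$$
k\log\log k\lesssim\frac{\log n\cdot\log\log\log n}{\log\log n},
$$
we obtain $\|\theta-\tilde\theta\|\le\Gamma_n\delta$.

Finally, the definition of $\widehat G_n$ and Proposition 2 give $\mathbb ED_2(\widehat G_n,G)\lesssim n^{-1/2}\log^{d/2}n$. Enlarging the constant in $\Gamma_n$ proves the risk bound. ∎

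#### A.2.2 Proof of Theorem 4

(a) Let every $\nu_s$ have the uniform density $\nu$ on the ball of radius $R$, and put $\varphi(\eta)=\chi(\sqrt d\,\eta/R)$, which is supported in that ball. Define
$$
M_\nu(x)=\int e^{\eta^\top x}\nu(\eta)\,d\eta,\qquad M_\varphi(x)=\int e^{\eta^\top x}\varphi(\eta)\,d\eta,\qquad \zeta_s=Kf_0(s|\cdot)-1 .
$$
The functions $\zeta_sM_\nu/M_\varphi$ are $C$-regular, sum to zero over $s$, and vanish at $x=0$. Let $P_s$ be the Chebyshev truncation of $\zeta_sM_\nu/M_\varphi$ at degree $k\ge2$, minus its value at $0$. Then, for a constant $c_1>0$,
$$
P_s(0)=0,\qquad\sum_sP_s=0,\qquad\|P_sM_\varphi/M_\nu-\zeta_s\|_\infty\lesssim e^{-c_1k}.
$$
The monomial coefficients of $P_s$ are bounded by $C^k$. The derivative bounds on $\chi$ thus give $\|P_s(-\nabla)\varphi\|_\infty\le k^{Ck}$.

The two gates in Proposition 3 are constant in $x$, with $\varpi\asymp\epsilon$. Set
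$$
\tilde\nu_s=\nu+(\varpi/\tilde\pi)\,P_s(-\nabla)\varphi .
$$
Integration by parts gives $\int e^{\eta^\top x}\tilde\nu_s=M_\nu+(\varpi/\tilde\pi)P_sM_\varphi$. So $\tilde\nu_s$ has mass one, and it is nonnegative when $\epsilon k^{Ck}$ is small. Both priors have $\bar Z=KM_\nu$, and
$$
\mathbb E_{\tilde\nu_s}\tilde q_s-\mathbb E_{\nu_s}q_s=\varpi\,(P_sM_\varphi/M_\nu-\zeta_s).
$$
We may therefore take $\gamma=C\epsilon e^{-c_1k}$ and $\alpha=\epsilon k^{Ck}$.

Choose $k=\lfloor c_2\log\Lambda/\log\log\Lambda\rfloor$ and $\epsilon=n^{-1/2}e^{c_1k/2}$. For small $c_2$ we have $\alpha\le n^{-1/2}\Lambda^{1/4}\le\Lambda^{-1/4}$. Moreover,
$$
n/K\le\Lambda^{-1},\qquad n\gamma^2\lesssim e^{-c_1k},\qquad n^2\alpha^2/K\le\Lambda^{-1/2}.
$$
For large $\Lambda$ the priors are valid, and Proposition 3 gives the claim.

(b) Let $\nu_s=\tilde\nu_s=\frac12(\delta_0+\delta_{a_s})$. Then $\mathbb Ee^{\eta_s^\top x}=\frac12e^{\sigma(a_s^\top x)}$, so $\gamma=0$. We conclude as in the proof of Theorem 2. ∎

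### A.3 Proof of Theorem 5

In both regimes $h_s(x,\eta_s)=o_s(x)+\eta_s^\top x$ with $|o_s|\le B$. All gates take values in $[p_0,1-p_0]$ for some $p_0=p_0(d,T)>0$. Define
$$
\iota(R)=\sup_{\|a\|\le R}\mathbb E\,e^{a^\top X-R\|X\|}.
$$
Because $d\ge2$, we have $v^\top X<\|X\|$ almost surely for each $\|v\|\le1$. Compactness of the unit ball and dominated convergence give $\iota(R)\to0$ as $R\to\infty$. Choose $R_*$ so that $e^{4B}\iota(R)\le p_0^2/4$ for all $R\ge R_*$.

Let $(\beta,\tau,\eta)$ be the MLE, and put
$$
Z(x)=K^{-1}\sum_se^{h_s(x,\eta_s)},\qquad v_i=Kf_0(Y_i|X_i),\qquad u_i=e^{o_{Y_i}(X_i)+R\|X_i\|}/Z(X_i).
$$
Then $u_i\ge Kf(Y_i|X_i,\eta)$. By the uniform law of large numbers, with probability tending to one,
$$
\frac1n\sum_i\frac{v_i}{u_i}\le e^{4B}\sup_{\|a\|\le R}\frac1n\sum_ie^{a^\top X_i-R\|X_i\|}\le p_0^2/2 .
$$
With $\pi_i(t)=\pi_{(\beta,t)}(X_i)$, define
$$
A(t)=\frac1n\sum_i\log\big[(1-\pi_i(t))v_i+\pi_i(t)u_i\big].
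$$
On the event above, for $|t|\le T$,
$$
A'(t)=\frac1n\sum_i(1-\pi_i)\Big(1-\frac{v_i}{(1-\pi_i)v_i+\pi_iu_i}\Big)\ge p_0-\frac1{p_0n}\sum_i\frac{v_i}{u_i}\ge\frac{p_0}2 .
$$

The normalized log-likelihood $n^{-1}\sum_i\log(Kp_G(Y_i|X_i))$ of the MLE is at most $A(\tau)$. Form a competitor by replacing $\tau$ with $T$, and $\eta_{Y_i}$ with $RX_i/\|X_i\|$ for each label $Y_i$ that occurs exactly once. This changes $Z$ by a factor $1+O(n/K)$.

Let $\xi_n$ be the fraction of observations whose label is repeated, so that $\mathbb E\xi_n\lesssim n/K$. All terms of the normalized log-likelihood are bounded, so its value at the competitor is at least $A(T)-C(n/K+\xi_n)$. Optimality of the MLE gives
$$
\tfrac12p_0(T-\tau)\le A(T)-A(\tau)\lesssim n/K+\xi_n,
$$
and the right side tends to zero in probability. ∎

## Appendix B. Proof of Auxiliary Results

For measures supported in the relevant cubes and an $A$-regular function $F$,
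$$
\|\lambda\|_*\lesssim|\lambda|(\mathbb R^{d'}),\qquad\|\lambda\otimes\lambda'\|_*\le\|\lambda\|_*\|\lambda'\|_*,\qquad\|F\lambda\|_*\lesssim A\|\lambda\|_* .\tag{8}
$$
The first two bounds follow from the definition. For the third, multiply $F$ by a fixed cutoff equal to one on the cube, and use duality with $H^{d'}$, Leibniz's rule and Cauchy's estimates.

### B.1 Proof of Proposition 1

Cauchy's estimates and the bounds on $\chi$ give $\|\chi F\|_{H^j}\le A(Cj)^{2j}$. For an integer $j>d'$, put $t=2d'/(j+d')$. Sobolev embedding and Hölder's inequality on the Fourier side give
$$
\|\chi F\|_\infty\lesssim\|\chi F\|_{H^{d'}}\le\|\chi F\|_*^{1-t}\|\chi F\|_{H^j}^t\le\delta\,(A/\delta)^{2d'/j}(Cj)^{4d'}.
$$
Take $j=d'+\lceil\log(eA/\delta)\rceil$. ∎

### B.2 Proof of Proposition 2

Let $\lambda=\sum_i\omega_i\delta_{X_i}$. The weights $\chi(X_i)/(n\mu(X_i))$ are feasible. They estimate each value of $\mathcal F\chi$ without bias and with variance $O(1/n)$. By the minimizing property of $\omega$, we get $\mathbb E\|\lambda-\chi\|_*^2\lesssim1/n$.

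Condition on the covariates. The means of $\widehat m$ and $\widehat m^b$ are $m_G\lambda$ and $m_G^b\lambda$. The mean of $\widehat S$ is $S_G(\lambda\otimes\lambda)$, up to diagonal terms of total mass $O(1/n)$. The functions $m_G,S_G$ are $C$-regular, and $m_G^b$ is $C\|b\|/\sqrt K$-regular. By (8), the conditional means satisfy the stated bounds.

It remains to bound the conditional variances of the Fourier transforms at each frequency. For $\widehat m$ and $\widehat m^b$ they are $O(1/n)$ and $O(\|b\|^2/(Kn))$.

For $\widehat S$, put $W_{ij}=KV_iV_j\mathbf 1\{Y_i=Y_j\}$. Two such variables are independent if their index pairs are disjoint. Since all class probabilities are $O(1/K)$, their covariance is $O(1)$ if they share one index and $O(K)$ if they share both. The variance is therefore
$$
O\big(n^{-4}(n^3+n^2K)\big)=O(1/n+K/n^2).
$$
Integrating over frequencies completes the proof. ∎

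### B.3 Proof of Proposition 3

**Step 1: decoupling the classes.** Replace the sample size by a Poisson variable with mean $N=25n$. It is smaller than $n$ with probability at most $1/20$, by Chebyshev's inequality. Given $G$, the data now form a Poisson process with intensity $N\mu(x)p_G(s|x)$.

Poisson processes with intensities $\lambda,\lambda'$ satisfy $d_H^2\le\frac12\int(\sqrt\lambda-\sqrt{\lambda'})^2$. With $Z=\sum_se^{h_s(x,\eta_s)}$, replacing $p_G(s|x)$ by $q_s(x)/K$ therefore costs
$$
d_H^2\lesssim N\int(Z/\bar Z-1)^2\mu .
$$
Since the rows are independent, the prior expectation of this bound is $O(n/K)$. The replacement thus changes each of the two mixture laws by $O(\sqrt{n/K})$ in total variation. After it, the $K$ classes are independent under both mixtures.

**Step 2: a single class.** Put $\ell=N/K\le1$. On configurations of $j$ points, the law of class $s$ has density
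$$
L_j(x_1,\dots,x_j)=\mathbb E_{\nu_s}\Big[e^{-\ell\int q_s\mu}\prod_{i\le j}q_s(x_i)\Big]\ge c^{j+1}
$$
with respect to $\ell^j\mu^{\otimes j}/j!$. Define $\tilde L_j$ likewise. For equal rows we have $\|q_s-\tilde q_s\|_\infty\lesssim\epsilon$. Hence $|L_j-\tilde L_j|\le C^j\alpha$ for $j\ge2$.

For $j\in\{0,1\}$, expand the exponential through order $1-j$. The leading terms involve only $\mathbb Eq_s$. The remainder is bounded and Lipschitz in $q_s$, with constants $O(\ell^{2-j})$. Thus
$$
|L_0-\tilde L_0|\lesssim\ell\gamma+\ell^2\alpha,\qquad|L_1-\tilde L_1|\lesssim\gamma+\ell\alpha .
$$
The squared Hellinger distance for one class is at most
$$
\sum_j\frac{\ell^j}{j!}\,\frac{\|L_j-\tilde L_j\|_\infty^2}{c^{j+1}}\lesssim\ell\gamma^2+\ell^2\alpha^2 .
$$
Summing over classes gives $O(n\gamma^2+n^2\alpha^2/K)$. For small $c_0$, the two original Poisson mixtures are therefore within $2/5$ in total variation.

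**Step 3: reduction to testing.** We follow Le Cam's argument [11]. Suppose that an estimator has maximal risk $r$ on $\Xi'$. Apply it to $n$ of the Poisson observations, chosen in random order, and compare the estimate of $\tau$ with $\epsilon/2$. Under either prior, this test errs with probability at most $2r/\epsilon+1/20+1/20$. The two error probabilities sum to at least $3/5$, so $r\ge\epsilon/10$. ∎
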